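\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\what}{\widehat}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}

\title{Kernel Estimation of Distribution Divergence in $n^{4/3}$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Tay and Chen approximate the total variation distance and the $\chi^2$-divergence on a non-Euclidean space by two integral probability metrics with a learnable kernel. Their convergence theorems concern estimators that use $n^2$ kernel evaluations, one of which also inverts an $n\times n$ matrix. We show that both metrics can be estimated at the minimax rate in $O(n^{4/3})$ time, for every bounded kernel and every pair of distributions, with no inversion. For the first metric, the maximum mean discrepancy, we determine the whole trade-off: with $n$ samples and $B$ kernel evaluations chosen in advance, the minimax error is of order $n^{-1/2}+B^{-3/8}$. Linear-time, block and incomplete estimators give $B^{-1/4}$. For the second metric, our error bound also has the optimal dependence on the regularization weight. The guarantees hold uniformly over a family of kernels.
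\end{abstract}

\section{Introduction}
Kernels make it possible to compare two distributions on a space with no useful coordinates. Wang, Tay and Chen \cite{WTC} use this to approximate the total variation (TV) distance and the $\chi^2$-divergence. Their surrogate for the first is the maximum mean discrepancy (MMD), maximized over composition kernels. Their surrogate for the second is the MMD whitened by a regularized second-moment operator. Their main statistical results, Theorems~3 and~5 of \cite{WTC}, state $n^{-1/2}$ rates for the two plug-in estimators. This paper strengthens those results.

\paragraph{Motivation}
The cost of an estimator is paid again for each candidate kernel. The plug-in estimators read the full Gram matrix, and the second also solves a linear system of order $n$. The linear-time alternative suggested in \cite{WTC} estimates the MMD only to within $n^{-1/4}$ when the distributions are close. The trade-off between accuracy and cost is the open problem with which \cite{WTC} ends. Since the kernel is learned, an answer should not depend on knowing its spectrum.

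\paragraph{Our approach}
The MMD is the norm of a mean in a Hilbert space. Directions of large variance need many samples, but there are few such directions, so a few landmark points capture them. Directions of small variance are numerous, but need few samples. We separate these scales by a Kaczmarz iteration and give each scale its own sample size. The $\chi^2$ surrogate is reduced to the same problem by a stochastic series for an inverse square root. For the lower bound, we show that any $d^2/16$ entries of a random Gram matrix of rank $2d$ conceal a small shift.

\paragraph{Related works}
The minimax rate for the MMD is $n^{-1/2}$ \cite{TSS}, and the quadratic-time estimator attains it \cite{Gretton}. Linear-time, block and incomplete U-statistics \cite{Gretton,ZGB,SKGG} with $B$ evaluations have worst-case variance of order at least $1/B$, which gives error $B^{-1/4}$ for the MMD near zero. The closest faster methods are Nystr\"om embeddings \cite{CSRR,CSDR} and kernel thinning \cite{DDM,CGSDM}. Their guarantees rely on spectral decay (see Table~\ref{tab}). Random features \cite{CK} and the recent tests of \cite{CPS} are developed for data in $\bbR^d$. We know of no earlier subquadratic estimator that attains the minimax rate for all bounded kernels.

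Uniform bounds for learned kernels appear in \cite{Liu,NH}. The whitened statistic goes back to \cite{HBM}; see \cite{HSL} for testing and \cite{RSG,Bach} for divergence estimation under regularity of the density ratio. Kernel evaluations were used as a measure of complexity for learning problems in \cite{CMS,FWY}, and partially observed Gram matrices were compared with Gaussian ones in \cite{BBH}.

We borrow several ideas. Removing dominant directions before sampling is the principle of Hutch++ \cite{MMMW}. Telescoping with unequal sample sizes is multilevel Monte Carlo \cite{Giles}. Our filter is averaged Kaczmarz, or least-mean-squares, iteration, and its analysis is in the spirit of \cite{BM,DB}. Stochastic operator series and random truncation are used as in \cite{ABH} and \cite{RG}.

\begin{table}[ht]
\centering
\caption{Kernel evaluations that guarantee error $n^{-1/2}$ for the MMD. Here $\calN$ is the effective dimension. Logarithms are omitted in the Nystr\"om rows.}\label{tab}
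\begin{tabular}{lcc}
\toprule
Method & Any bounded kernel & $\calN(\tau)\lesssim\tau^{-p}$\\
\midrule
Plug-in \cite{WTC}, block, incomplete & $n^2$ & $n^2$\\
Nystr\"om, uniform landmarks \cite{CSRR} & $n^2$ & $n^{1+1/(2-p)}$\\
Nystr\"om, leverage scores \cite{CSDR} & $n^2$ & $n^{1+p}$\\
Theorem~\ref{thm:main} & $n^{4/3}$ & $n^{1+p/(4-p)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions}
Theorem~\ref{thm:main} gives the last row of Table~\ref{tab} and shows that it is optimal, up to constants, when the evaluated pairs are chosen in advance. Theorem~\ref{thm:tv} extends the upper bound to learned kernels. Theorem~\ref{thm:chi} treats the $\chi^2$ surrogate with regularization weight $\lambda$. It lowers the worst-case error bound of \cite{WTC} from $\lambda^{-2}n^{-1/2}$ to the optimal $\lambda^{-3/2}n^{-1/2}$, and the running time from $n^3$ to $\lambda^{-2/3}n^{4/3}$. Corollary~\ref{cor} uses this estimator to learn one kernel for both divergences.

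Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:tools} gives the two constructions, and Section~\ref{sec:est} states the theorems. Proofs are in the appendices.

\paragraph{Notations}
We write $(f\otimes g)h=\ip{g}{h}f$, and $\norm{\cdot}_{\HS}$ for the Hilbert--Schmidt norm. We use the convention $\TV(\bbP,\bbQ)=\int|\mathrm d\bbP-\mathrm d\bbQ|$. The constants $C,c$ and those implied by $\lesssim$ and $\asymp$ are universal, except that they may depend on $p$ and $A$ where condition \eqref{eq:cap} is assumed.

\section{Preliminaries}\label{sec:prelim}
\subsection{Kernel Divergences}
Let $k$ be a measurable kernel on a measurable space $\Omega$, with separable reproducing kernel Hilbert space (RKHS) and canonical feature map $\Phi$. We assume $k(x,x)\le1$. This is achieved by dividing $k$ and $\lambda$ by $\sup_xk(x,x)$. We observe $n$ independent draws $X_i$ from $\bbP$ and, independently, $n$ draws $Y_i$ from $\bbQ$. Put
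\[
\mu=\E\Phi(X)-\E\Phi(Y),\qquad \Psi=\E[\Phi(Y)\otimes\Phi(Y)].
\]
The two metrics of \cite{WTC} are
\[
W=\norm{\mu},\qquad
W_\lambda=\norm{(\Psi+\lambda I)^{-1/2}\mu}
=\sup_{f\ne0}\frac{\E_\bbP f-\E_\bbQ f}{(\E_\bbQ f^2+\lambda\norm f^2)^{1/2}} .
\]
They satisfy $W\le\TV(\bbP,\bbQ)$ and $W_\lambda^2\le\chi^2(\bbP,\bbQ)$. We take $0<\lambda\le1$ and write $\kappa=1/\lambda$.

For a positive operator $\Sigma$ with $\Tr\Sigma\le1$, and for $p\in(0,1]$ and $A\ge1$, consider the condition
\begin{equation}\label{eq:cap}
\calN(\tau):=\Tr\Sigma(\Sigma+\tau I)^{-1}\le A\tau^{-p}\qquad(0<\tau\le1).
\end{equation}
Let $\mathcal C(p,A)$ be the class of triples $(k,\bbP,\bbQ)$ for which it holds with $\Sigma=\E_{(\bbP+\bbQ)/2}[\Phi\otimes\Phi]$. \emph{The condition always holds with $p=A=1$}, so $\mathcal C(1,1)$ imposes no restriction.

\subsection{Composition Kernel}
Let $\{k_\theta:\theta\in\Theta\}$ be a family of such kernels. The main example is $k_\theta(x,y)=k_0(g_\theta(x),g_\theta(y))$, with $g_\theta:\Omega\to\bbR^d$ and a base kernel $k_0$. We write $W(\theta)$ and $W_\lambda(\theta)$ for the corresponding metrics. Fix a finite set $\Theta_n\subseteq\Theta$ such that each $k_\theta$ is within $1/n$, in the uniform norm, of some $k_{\theta'}$ with $\theta'\in\Theta_n$. For $\delta\in(0,1)$ put
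\[
t=\log(2|\Theta_n|/\delta).
\]
Suppose that $\Theta$ lies in a ball of radius $D$ in $\bbR^q$ and that $\theta\mapsto k_\theta$ is $\Lambda$-Lipschitz, as in \cite[Theorem~3]{WTC}. Then we can take $\log|\Theta_n|\le q\log(1+2\Lambda Dn)$.

\subsection{Cost of an Estimator}
\emph{Time} counts kernel evaluations and real arithmetic operations. A \emph{design of size $B$} is a set of at most $B$ pairs of indices of observations, possibly random, but independent of the data. Diagonal pairs are allowed. An estimator \emph{based on} a design is any function of the design and of the kernel values on its pairs. Block, incomplete and uniform Nystr\"om estimators are of this kind.

\section{Divergences as Norms of Means}\label{sec:tools}
\subsection{Estimating the Norm of a Mean}
Let $\zeta$ be a random vector in a separable Hilbert space, with $\norm\zeta\le1$. Put $u=\E\zeta$ and $\Sigma=\E[\zeta\otimes\zeta]$, and assume \eqref{eq:cap}. From independent copies $\zeta_1,\zeta_2,\dots$, the landmarks, form the operators
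\[
T_0=I,\qquad T_j=(I-\zeta_j\otimes\zeta_j)T_{j-1},\qquad F_r=\frac1r\sum_{j=0}^{r-1}T_j .
\]
Given an integer $m\ge1$, let $R$ be the smallest power of two with $R\ge m^{2/(4-p)}$. For $r\in\{1,2,4,\dots,R\}$ define
\[
D_r=\begin{cases}F_r-F_{2r},&r<R,\\ F_R,&r=R,\end{cases}
\qquad
m_r=\left\lceil m\,r^{p/2-1}\min(r,R/r)^{p/4}\right\rceil .
\]
The $D_r$ sum to $F_1=I$. Let $\what u_r$ and $\what u_r'$ each be the average of $m_r$ fresh copies of $\zeta$, and set
\begin{equation}\label{eq:U}
U=\sum_r\ip{\what u_r'}{D_r\what u_r}.
\end{equation}

\begin{Proposition}\label{prop:core}
The statistic $U$ is computed from $O(m)$ copies of $\zeta$, using $O(m^{4/(4-p)})$ arithmetic operations and inner products between predetermined pairs of distinct copies. With $U_+=\max(U,0)$, it satisfies
\[
\E U=\norm u^2,\qquad
\var U\lesssim\frac{\norm u^2}{m}+\frac1{m^2},\qquad
\E\bigl(\sqrt{U_+}-\norm u\bigr)^2\lesssim\frac1m .
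\]
\end{Proposition}
The proof is in Appendix~\ref{app:core}. Up to a constant, the variance bound is the usual worst-case bound for the complete U-statistic on $m$ points.

\subsection{Whitening without Inversion}
Next we write $W_\lambda$ as the norm of a mean. Let $c_j=4^{-j}\binom{2j}{j}$ and $\rho=1/(1+\lambda)$. Draw an integer $L\ge0$ with $\Pr(L\ge j)=\rho^j$. For $0\le j\le L$, let $\what\mu_j$ and $\what\Psi_j$ be the empirical versions of $\mu$ and $\Psi$ from a fresh batch of $b_j=\lceil\sqrt{\kappa/(j+1)}\,\rceil$ pairs $(X,Y)$. Run the backward recursion
\begin{equation}\label{eq:white}
v_{L+1}=0,\qquad v_j=c_j\what\mu_j+(I-\what\Psi_j)v_{j+1},\qquad \xi=\sqrt\rho\,v_0 .
\end{equation}

\begin{Proposition}\label{prop:white}
We have $\E\xi=(\Psi+\lambda I)^{-1/2}\mu$ and $\E\norm\xi^2\lesssim1+W_\lambda^2$. The vector $\xi$ is a linear combination of the features of the $s$ observations used, where $\E s^2\lesssim\kappa^2$. Its coefficients are computed in time $O(s^2)$.
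\end{Proposition}
The proof is in Appendix~\ref{app:white}.

\section{Empirical Estimation}\label{sec:est}
\subsection{Approximation of TV Distance}
Toss a fair coin and let $\zeta$ be $\Phi(X)$ or $-\Phi(Y)$ accordingly, using a new observation for each copy. Then $\E\zeta=\mu/2$, and each inner product costs one kernel evaluation. We estimate $W$ by $2\sqrt{U_+}$.

\begin{Theorem}\label{thm:main}
For all $n,B\ge1$, $p\in(0,1]$ and $A\ge1$,
\[
\inf_{\what W}\ \sup_{\mathcal C(p,A)}\E|\what W-W|\ \asymp\ n^{-1/2}+B^{-(4-p)/8},
\]
where the infimum is over estimators based on a design of size $B$. The upper bound is attained in time $O(B)$. In particular, over all bounded kernels the minimax error is of order $n^{-1/2}+B^{-3/8}$.
\end{Theorem}
The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}. The bound $cB^{-3/8}$ already holds for the Gaussian kernel on a sphere of dimension $O(\sqrt B)$. It holds for estimating $W_\lambda$ as well.

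Taking a median of independent runs gives a guarantee for learned kernels.

\begin{Theorem}\label{thm:tv}
There are estimates $\what W(\theta)$, each computed in time $O(n^{4/3})$, such that for all $\bbP$ and $\bbQ$, with probability at least $1-\delta$,
\[
\Bigl|\sup_\theta\what W(\theta)-\sup_\theta W(\theta)\Bigr|
\le\sup_\theta|\what W(\theta)-W(\theta)|\le C\sqrt{t/n}.
\]
\end{Theorem}
The tail bound stated in \cite[Theorem~3(b)]{WTC} has no term for the size of the family. Proposition~\ref{prop:stat}(a) below shows that such a term is needed.

\subsection{Approximation of $\chi^2$-Divergence}
We generate copies of $\xi$, resample them with weights that make them bounded, and apply \eqref{eq:U}. Appendix~\ref{app:upper} gives the details and the proof of the following result.

\begin{Theorem}\label{thm:chi}
Let $n\ge C\kappa t$. There are estimates $\what W_\lambda(\theta)\ge0$, each computed in time $O(\kappa^{2/3}n^{4/3})$ without matrix inversion, such that for all $\bbP$ and $\bbQ$, with probability at least $1-\delta$,
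\[
|\what W_\lambda(\theta)-W_\lambda(\theta)|\le C\bigl(1+W_\lambda(\theta)\bigr)\sqrt{\kappa t/n}
\qquad\text{for all }\theta\in\Theta .
\]
\end{Theorem}
On the same event,
\begin{equation}\label{eq:sq}
|\what W_\lambda^2-W_\lambda^2|\lesssim(1+W_\lambda^2)\sqrt{\kappa t/n}\lesssim\kappa^{3/2}\sqrt{t/n},
\end{equation}
because $W_\lambda^2\le4\kappa$. The worst-case bound derived from \cite[Theorem~5]{WTC}, for a single kernel, is of order $\kappa^2/\sqrt n$. The error bounds above are sharp in the following sense, even with unlimited computation.

\begin{Proposition}\label{prop:stat}
(a) If $\log(1+J/4)\le n$, there is a family of $J$ kernels such that every estimator of $\sup_\theta W(\theta)$ errs by at least $\frac12\sqrt{\log(1+J/4)/n}$, with probability at least $3/8$, for some $\bbP,\bbQ$.

(b) If $4\le\kappa\le n$ and $1\le w\le\sqrt\kappa/2$, there is a kernel such that every estimator of $W_\lambda$ errs by at least $cw\sqrt{\kappa/n}$, with probability at least $3/8$, for some $\bbP,\bbQ$ with $W_\lambda\le w$. The same holds for $W_\lambda^2$ with error $cw^2\sqrt{\kappa/n}$.
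\end{Proposition}
These follow from standard testing arguments, given in Appendix~\ref{app:stat}.

\subsection{A Shared Composition Kernel}
To avoid optimizing the expensive criterion, \cite[Theorem~2]{WTC} reuses the maximizer of $W(\theta)$ for the $\chi^2$-divergence, assuming that the maximum equals $\TV(\bbP,\bbQ)$. With a universal base kernel, that assumption forces $\bbP=\bbQ$. Indeed, if $W=\TV>0$, the unit vector $f=\mu/\norm\mu$ must take the values $1$ and $-1$, say at $x$ and $x'$. Equality in the Cauchy--Schwarz inequality gives $\Phi(x)=f=-\Phi(x')$. Then no element of the RKHS approximates the constant $1$, contrary to universality.

With Theorem~\ref{thm:chi} we can optimize the $\chi^2$ criterion directly. For composition kernels, let $\TV_\theta$ and $\chi^2_\theta$ be the divergences between the laws of $g_\theta(X)$ and $g_\theta(Y)$. Write $\TV$ and $\chi^2$ for the divergences between $\bbP$ and $\bbQ$.

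\begin{Corollary}\label{cor}
Assume $\chi^2<\infty$, and let $\what\theta$ maximize $\what W_\lambda$ over $\Theta$. Put
\[
\Delta=\chi^2-\sup_\theta W_\lambda^2(\theta)+C(1+\chi^2)\sqrt{\kappa t/n}.
\]
On the event of Theorem~\ref{thm:chi},
\[
|\what W_\lambda^2(\what\theta)-\chi^2|\le\Delta,\qquad
0\le\chi^2-\chi^2_{\what\theta}\le\Delta,\qquad
0\le\TV-\TV_{\what\theta}\le\sqrt\Delta .
\]
If $\Omega$ is compact, $k_0$ is universal and some $g_\theta$ is continuous and injective, then $\Delta\to0$ whenever $\lambda\to0$ and $\kappa t/n\to0$.
\end{Corollary}
The proof is in Appendix~\ref{app:cor}.

\section{Conclusion}
Neither kernel divergence of \cite{WTC} needs the full Gram matrix to be estimated at its minimax rate. For the MMD and designs fixed in advance, the required number of kernel evaluations is of order exactly $n^{4/3}$.

The results have limits. The lower bound does not cover algorithms that choose pairs adaptively or read coordinates. The estimator of Theorem~\ref{thm:chi} uses one adaptive resampling step, and we do not claim that its running time is optimal. The guarantees are worst-case, so the complete statistic may be more accurate on a particular instance. Finally, running times are per kernel; we do not address the search over $\theta$.

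\appendix
\section{Proof of Proposition~\ref{prop:core}}\label{app:core}
\begin{Lemma}\label{lem:filter}
For every fixed vector $x$ and every $r\ge1$,
\[
\E\norm{\Sigma^{1/2}F_rx}^2\le\frac{\norm x^2}{r},\qquad
\E\norm{\Sigma^{1/2}F_r^*x}^2\le\frac{\norm x^2}{r},\qquad
\E\norm{\Sigma^{1/2}F_r\Sigma^{1/2}}_{\HS}^2\le\frac{4\calN(1/r)}{r^2}.
\]
\end{Lemma}
\begin{proof}
We have $\norm{T_jx}^2=\norm{T_{j-1}x}^2-(2-\norm{\zeta_j}^2)\ip{\zeta_j}{T_{j-1}x}^2$. Taking expectations and telescoping gives the first of the inequalities
\begin{equation}\label{eq:energy}
\sum_{j\ge0}\E\norm{\Sigma^{1/2}T_jx}^2\le\norm x^2,\qquad
\sum_{j\ge0}\E\norm{\Sigma^{1/2}T_j^*x}^2\le\norm x^2 .
\end{equation}
The second follows because $T_j^*$ is the same product in reverse order, so it has the law of $T_j$. The first two claims now follow by convexity.

For the third, let $V_s=\sum_{j<s}(I-\Sigma)^j$. Iterating $T_j=(I-\Sigma)T_{j-1}+(\Sigma-\zeta_j\otimes\zeta_j)T_{j-1}$ gives
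\[
rF_r=V_r+\sum_{j=1}^{r-1}V_{r-j}(\Sigma-\zeta_j\otimes\zeta_j)T_{j-1}.
\]
The summands are martingale differences. On an eigenspace of $\Sigma$ with eigenvalue $\sigma\in[0,1]$, we have $0\le V_s\le\min(r,1/\sigma)$ for $s\le r$. Let $H$ act there as $\sigma\min(r,1/\sigma)^2$. Summing over eigenvalues with multiplicity,
\[
\norm{\Sigma^{1/2}V_r\Sigma^{1/2}}_{\HS}^2\le\Tr(H\Sigma)=\sum_\sigma\min(r\sigma,1)^2\le2\calN(1/r).
\]
Multiply the $j$th martingale difference by $\Sigma^{1/2}$ on both sides. Its second moment is at most that of its uncentered rank-one part, namely
\[
\E\bigl[\norm{\Sigma^{1/2}V_{r-j}\zeta}^2\norm{\Sigma^{1/2}T_{j-1}^*\zeta}^2\bigr]
\le\E\bigl[\ip\zeta{H\zeta}\norm{\Sigma^{1/2}T_{j-1}^*\zeta}^2\bigr],
\]
where $\zeta$ is independent of the landmarks. Apply \eqref{eq:energy} conditionally on $\zeta$. The sum over $j$ is then at most $\E\ip\zeta{H\zeta}=\Tr(H\Sigma)$. Orthogonality of martingale differences finishes the proof.
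\end{proof}

\paragraph{Mean and variance}
Given the landmarks, the terms of \eqref{eq:U} are independent. Their means add up to $\sum_r\ip u{D_ru}=\norm u^2$, whatever the landmarks are. Since the covariance of $\zeta$ is at most $\Sigma$, the conditional variance of the $r$th term is at most
\[
\frac{\norm{\Sigma^{1/2}D_ru}^2+\norm{\Sigma^{1/2}D_r^*u}^2}{m_r}
+\frac{\norm{\Sigma^{1/2}D_r\Sigma^{1/2}}_{\HS}^2}{m_r^2}.
\]
By Lemma~\ref{lem:filter} and \eqref{eq:cap},
\[
\var U\lesssim\sum_r\Bigl(\frac{\norm u^2}{rm_r}+\frac{r^{p-2}}{m_r^2}\Bigr)
\le\frac{\norm u^2}{m}\sum_rr^{-p/2}+\frac1{m^2}\sum_r\min(r,R/r)^{-p/2}.
\]
Both sums run over powers of two and are bounded. For the last claim, bound $(\sqrt{U_+}-\norm u)^2$ by $|U-\norm u^2|$ if $\norm u^2\le1/m$, and by $(U-\norm u^2)^2/\norm u^2$ otherwise.

\paragraph{Cost}
For vectors $x,y$, the numbers $a_j=\ip{\zeta_j}{T_{j-1}x}$ satisfy
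\[
a_j=\ip{\zeta_j}x-\sum_{i<j}a_i\ip{\zeta_j}{\zeta_i},\qquad
\ip y{F_rx}=\ip yx-\sum_{j=1}^{r-1}\Bigl(1-\frac jr\Bigr)a_j\ip y{\zeta_j}.
\]
Take $x=\what u_r$ and $y=\what u_r'$. For $r<R$, the expensive term $\ip yx$ cancels in $F_r-F_{2r}$, so level $r$ costs $O(rm_r+r^2)$. The last level costs a further $O(m_R^2)$. Since $m\le R^{2-p/2}$, we have $m_R\le R$ and
\[
\sum_rrm_r\le2R+mR^{p/4}\sum_rr^{p/4}\lesssim R^2 .
\]
The total cost is $O(R^2)=O(m^{4/(4-p)})$. The number of copies is at most $R+2\sum_r(1+mr^{3p/4-1})=O(m)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:white}}\label{app:white}
The $c_j$ decrease, $c_j^2\le1/(j+1)$, and $\sum_jc_jx^j=(1-x)^{-1/2}$. The conditional means of the iterates in \eqref{eq:white} are
\[
\bar v_j:=\E[v_j\mid L]=\sum_{i=j}^Lc_i(I-\Psi)^{i-j}\mu .
\]
Hence $\E\xi=\sqrt\rho\sum_ic_i\rho^i(I-\Psi)^i\mu=(\Psi+\lambda I)^{-1/2}\mu$.

On an eigenspace of $\Psi$ with eigenvalue $\sigma$, the multiplier of $\mu$ in $\bar v_0$ is at most $\min(2\sqrt{L+1},\sigma^{-1/2})$. The multiplier in $\bar v_{j+1}$ is at most $c_j\min(L,1/\sigma)$. Using $\min(a,1/\sigma)\le(1+a\lambda)/(\sigma+\lambda)$, we obtain
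\[
\norm{\bar v_0}^2\le\bigl(1+4(L+1)\lambda\bigr)W_\lambda^2,\qquad
\ip{\bar v_{j+1}}{\Psi\bar v_{j+1}}\le c_j^2(1+L\lambda)W_\lambda^2 .
\]
The errors $e_j=v_j-\bar v_j$ satisfy
\[
e_j=(I-\what\Psi_j)e_{j+1}+\bigl[c_j(\what\mu_j-\mu)-(\what\Psi_j-\Psi)\bar v_{j+1}\bigr].
\]
Given $L$, the vector $e_{j+1}$ is centered and independent of batch $j$, so the two terms are orthogonal in mean square. The operator $I-\what\Psi_j$ is a contraction. The bracket has second moment at most $(4c_j^2+2\ip{\bar v_{j+1}}{\Psi\bar v_{j+1}})/b_j$. Since $\sum_{j\le L}c_j^2/b_j\le2\sqrt{(L+1)\lambda}$,
\[
\E[\norm{e_0}^2\mid L]\le\bigl(8+4(1+L\lambda)W_\lambda^2\bigr)\sqrt{(L+1)\lambda}.
\]
The moment bound follows from $\E(L+1)^2\lesssim\kappa^2$.

Finally, $s=2\sum_jb_j\le2(L+1)+4\sqrt{\kappa(L+1)}$. Step $j$ evaluates $v_{j+1}$ at $b_j$ points and appends $2b_j$ coefficients, at cost $O(b_js)$. \hfill$\square$

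\section{Proofs of the Upper Bounds in Theorems~\ref{thm:main}--\ref{thm:chi}}\label{app:upper}
\paragraph{Theorem~\ref{thm:main}}
Apply Proposition~\ref{prop:core} with $m=\lfloor c\min(n,B^{(4-p)/4})\rfloor$. For small $c$, the numbers of observations and evaluations are within the limits. The design depends only on the coins. If $m=0$, output $0$ and use $W\le2$.

\paragraph{Theorem~\ref{thm:tv}}
If $n\le Ct$, output $0$. Otherwise split the data into $\lceil8t\rceil$ groups of equal size. For each $\theta\in\Theta_n$, run the preceding estimator on each group with $p=1$ and $m\asymp n/t$, and take the median. Each run has error at most $C\sqrt{t/n}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-t}$. Take a union bound over $\Theta_n$.

For other $\theta$, use the estimate at a net point $\theta'$ with $\norm{k_\theta-k_{\theta'}}_\infty\le1/n$. Then $|W^2(\theta)-W^2(\theta')|\le4/n$, so $|W(\theta)-W(\theta')|\le2/\sqrt n$. The time per kernel is $O(t(n/t)^{4/3})=O(n^{4/3})$.

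\paragraph{Theorem~\ref{thm:chi}, one run}
Let $m=\lfloor cn/(\kappa t)\rfloor\ge1$. Generate independent copies $\xi_1,\dots,\xi_m$ of $\xi$, with sizes $s_i$ and average $\bar\xi$. Compute their norms and put $a^2=m^{-1}\sum_i\norm{\xi_i}^2$. If $a=0$, return $0$. Otherwise let $w_i=a+\norm{\xi_i}$. The average $\bar w$ of these weights lies in $[a,2a]$.

Draw an index $\iota$ with $\Pr(\iota=i)=w_i/(m\bar w)$, and put $\zeta=\xi_\iota/w_\iota$. Given the $\xi_i$, we have $\norm\zeta\le1$ and $\E\zeta=\bar\xi/\bar w$. Apply Proposition~\ref{prop:core} to this conditional law with $p=1$, and return $\bar w\sqrt{U_+}$. By Proposition~\ref{prop:white},
\[
\E\bigl(\bar w\sqrt{U_+}-W_\lambda\bigr)^2
\lesssim\frac{\E a^2}{m}+\E\norm{\bar\xi-\E\xi}^2\lesssim\frac{1+W_\lambda^2}{m}.
\]

The expected number of observations is $O(m\kappa)$. Building the $\xi_i$ and their norms takes expected time $O(m\kappa^2)$. An inner product between two copies of $\zeta$ costs $O(s_\iota s_{\iota'})$, where the two indices are conditionally independent. By the Cauchy--Schwarz inequality, the conditional mean of $s_\iota$ is at most $2(m^{-1}\sum_is_i^2)^{1/2}$. The expected total time is therefore $O(\kappa^2m^{4/3})$.

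Abort the run and return $0$ if it exceeds $100$ times either bound on expected resources. By Markov's inequality, with probability at least $3/4$ it finishes with error at most $C(1+W_\lambda)/\sqrt m$.

\paragraph{Theorem~\ref{thm:chi}, uniformity}
For small $c$, the data suffice for $\lceil8t\rceil$ independent runs. Take medians and a union bound over $\Theta_n$ as before. The time per kernel is $O(t\kappa^2m^{4/3})=O(\kappa^{2/3}n^{4/3})$.

It remains to pass from the net to $\Theta$. Define $S\varphi=\E[\varphi(Y)\Phi(Y)]$ for $\varphi\in L^2(\bbQ)$. Then $SS^*=\Psi$, and the ridge identity reads
\[
\lambda W_\lambda^2=\min_\varphi\bigl\{\norm{\mu-S\varphi}^2+\lambda\norm\varphi_{L^2(\bbQ)}^2\bigr\}.
\]
The minimizer has norm at most $W_\lambda$. The first term is the double integral of $k$ against the signed measure $\bbP-\bbQ-\varphi\bbQ$, whose total variation is at most $2+W_\lambda$. Using the same $\varphi$ for a kernel within $1/n$ of $k_\theta$ gives
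\[
W_\lambda(\theta')\le W_\lambda(\theta)+\bigl(2+W_\lambda(\theta)\bigr)\sqrt{\kappa/n}.
\]
The same holds with $\theta$ and $\theta'$ exchanged. Since $\kappa\le n$, the error bound extends to all of $\Theta$. \hfill$\square$

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}
The term $n^{-1/2}$ follows from Proposition~\ref{prop:stat}(a) with $J=1$. The kernel there has rank one, so it satisfies \eqref{eq:cap}. The other term rests on the following lemma.

\begin{Lemma}\label{lem:shift}
Let $d\ge16$, and let $G$ be a simple graph with at most $d^2/16$ edges. Attach to each vertex a vector $z_i=(z_i',z_i'')\in\bbR^{2d}$, all blocks being independent and uniform on the sphere of radius $\sqrt d$ in $\bbR^d$. Let $\Gamma=(\ip{z_i}{z_j})_{ij\in G}$. For every fixed vector $a$, the TV distance between the laws of $\Gamma$ and $\Gamma+a$ is at most $\sqrt d\,\norm a_\infty$.
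\end{Lemma}
\begin{proof}
For each edge $e$ we construct a random variable $S_e$ such that
\begin{equation}\label{eq:ibp}
\E\,\partial_e\phi(\Gamma)=\E[\phi(\Gamma)S_e]
\end{equation}
for all smooth bounded $\phi$ with bounded gradient. We then show that these variables are orthogonal.

\emph{Step 1: integration by parts on one sphere.}
Let $z,v_1,\dots,v_b$ be independent and uniform on the sphere, with $b\le d/2$. Condition on the $v_l$. Let $M$ be their Gram matrix and $(v_l^*)$ the dual basis of their span. Put $y_l=\ip z{v_l}$ and $q=y^\top M^{-1}y$. Then
\[
z=\sum_ly_lv_l^*+\sqrt{d-q}\;\omega,
\]
where $\omega$ is a uniform unit vector orthogonal to the span and independent of $y$. The density of $y$ is proportional to $(d-q)_+^{(d-b-2)/2}$, which vanishes on the boundary of its support. Integrating by parts in $y_j$ with $\omega$ fixed gives, for smooth $F$,
\begin{equation}\label{eq:sphere}
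\E\ip{\nabla F(z)}{h_j}=\E[F(z)\psi_j],\qquad
h_j=v_j^*-\frac{(M^{-1}y)_j}{\sqrt{d-q}}\,\omega,\qquad
\psi_j=\frac{(d-b-2)(M^{-1}y)_j}{d-q}.
\end{equation}
Here $\ip{h_j}{v_l}$ equals $1$ for $l=j$ and $0$ otherwise.

The vector $M^{-1/2}y$ is rotationally invariant, and $q/d$ has the $\mathrm{Beta}(b/2,(d-b)/2)$ law. The beta integrals give
\[
\E[\psi_j^2\mid v]=\frac{(d-2)(d-b-2)}{d(d-b-4)}(M^{-1})_{jj},\qquad
\E[\norm{h_j}^2\mid v]=\Bigl(1+\frac1{d-b-2}\Bigr)(M^{-1})_{jj}.
\]
Moreover, $1/(M^{-1})_{jj}$ is the squared distance from $v_j$ to the span of the other $v_l$. Hence $\E(M^{-1})_{jj}=(d-2)/(d(d-b-1))$, and
\begin{equation}\label{eq:mom}
\E\psi_j^2\le4/d,\qquad\E\norm{h_j}^2\le4/d .
\end{equation}
Both $\psi_j$ and $h_j$ are odd in $v_j$ and even in every other $v_l$. In $z$, the variable $\psi_j$ is odd and $h_j$ is even.

\emph{Step 2: edges with a light endpoint.}
Call a vertex light if its degree is at most $d/2$, and heavy otherwise. The degrees sum to at most $d^2/8$, so there are at most $d/4$ heavy vertices. For a light vertex $l$ with neighbor $i$, apply Step~1 to $z_l''$ and the second blocks of all neighbors of $l$, in the coordinate of $i$. Call the resulting score $\psi''_{li}$. Conditionally on everything except $z_l''$, \eqref{eq:sphere} yields
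\begin{equation}\label{eq:light}
\E\,\partial_{li}\phi(\Gamma)=\E[\phi(\Gamma)\psi''_{li}].
\end{equation}
For each edge with a light endpoint, fix one such endpoint $l$ and set $S_{li}=\psi''_{li}$.

\emph{Step 3: edges with two heavy endpoints.}
For such an edge $ij$, apply Step~1 to $z_i'$ and the first blocks of the \emph{heavy} neighbors of $i$, in the coordinate of $j$. Call the resulting objects $\psi'$ and $h$. Moving $z_i'$ along $h$ changes $\Gamma_{ij}$ at unit rate. It changes $\Gamma_{li}$ at rate $\ip h{z_l'}$ for each light neighbor $l$ of $i$, and changes no other entry. The factor $\ip h{z_l'}$ involves no second block, so \eqref{eq:light} still holds with this factor inserted. Therefore \eqref{eq:ibp} holds with
\[
S_{ij}=\psi'-\sum_{l\sim i,\ l\text{ light}}\ip h{z_l'}\,\psi''_{li}.
\]
The vectors $z_l'$ in this sum are independent, centered and isotropic. They are also independent of $\psi'$, $h$ and all second blocks. Since $h$ is independent of the second blocks as well, \eqref{eq:mom} gives
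\[
\E S_{ij}^2\le4/d+16\deg(i)/d^2 .
\]

\emph{Step 4: orthogonality.}
Replace each $z_i$ by $\epsilon_iz_i$, with $\epsilon_i=\pm1$. This preserves the joint law. By the parities in Step~1, it multiplies $\psi''_{li}$ by $\epsilon_l\epsilon_i$, $\psi'$ by $\epsilon_i\epsilon_j$, and $\ip h{z_l'}$ by $\epsilon_j\epsilon_l$. So for every edge $ij$ it multiplies $S_{ij}$ by $\epsilon_i\epsilon_j$. Given two distinct edges, flip a vertex that lies in exactly one of them. This shows that their variables are orthogonal. Consequently,
\[
\E\Bigl(\sum_ea_eS_e\Bigr)^2
\le\norm a_\infty^2\Bigl(\frac{d^2}{16}\cdot\frac4d+\frac{16}{d^2}\cdot\frac d4\cdot\frac{d^2}{8}\Bigr)
\le d\norm a_\infty^2 .
\]
Applying \eqref{eq:ibp} to translates of $\phi$, we get
$|\frac{\mathrm d}{\mathrm d\tau}\E\phi(\Gamma+\tau a)|\le\sqrt d\,\norm a_\infty\norm\phi_\infty$.
Integrate over $\tau\in[0,1]$ and take the supremum over $\phi$.
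\end{proof}

We return to the theorem. Let $d\ge16$ be the smallest integer with $(2d+1)^{1/p}\ge36\sqrt B$. Put
\[
\pi=(2d+1)^{1-1/p},\qquad\beta^2=\frac{d^{-3/2}}{32},\qquad\alpha^2=\frac{1-\beta^2}{2d}.
\]
Use the linear kernel on the unit ball of $\bbR^{2d+1}$. Let $\bbP_\pm$ be the law of a point that equals $(\alpha z',\alpha z'',\pm\beta)$ with probability $\pi$, and $0$ otherwise. Compare the hypotheses
\[
(\bbP,\bbQ)=(\bbP_+,\bbP_+)\qquad\text{and}\qquad(\bbP,\bbQ)=(\bbP_+,\bbP_-).
\]
They have $W=0$ and $W=2\pi\beta$, respectively. Under both, $\Sigma$ has rank $2d+1$ and trace $\pi$. Thus
\[
\calN(\tau)\le\min(2d+1,\pi/\tau)\le(2d+1)^{1-p}(\pi/\tau)^p=\tau^{-p}.
\]

Condition on the design, and reveal which observations are nonzero. This information has the same law under both hypotheses. It determines all diagonal kernel values and all values involving a zero observation. Let $G$ be the graph of the remaining pairs in the design. It has at most $\pi^2B\le d^2/144$ edges on average, so it satisfies the condition of Lemma~\ref{lem:shift} with probability at least $7/8$.

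Under the first hypothesis, the values on $G$ are $\alpha^2\Gamma_e+\beta^2$. Under the second, the values on edges joining the two samples are lowered by $2\beta^2$. By Lemma~\ref{lem:shift}, the conditional TV distance is at most $2\sqrt d\,\beta^2/\alpha^2\le1/4$. The unconditional distance is therefore at most $1/4+2/8=1/2$.

It follows that the two error probabilities of any test add up to at least $3/4$. So under one hypothesis the estimator errs by at least $\pi\beta$ with probability at least $3/8$. Finally,
\[
\pi\beta\asymp d^{1/4-1/p}\asymp B^{-(4-p)/8},
\]
which proves the theorem. \hfill$\square$

\medskip
For $p=1$ we have $\pi=1$, and all points lie on the unit sphere. There the Gaussian kernel $e^{-\norm{x-y}^2/2}=e^{\ip xy-1}$ carries the same information as the linear kernel. Subtracting $e^{-1}\ip xy$ from it leaves a positive definite kernel, so its MMD is at least $2\beta/\sqrt e$ under the second hypothesis. Also $W_\lambda\ge W/\sqrt2$, and $W_\lambda=0$ under the first hypothesis. This proves the two remarks after Theorem~\ref{thm:main}.

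\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}
In each part we give two laws for the data whose $\chi^2$-divergence is at most $1/4$. Their TV distance is then at most $1/2$. As above, any estimator misses the target by half the gap with probability at least $3/8$ under one of them.

(a) Let $\Omega=\{\pm1\}^J$ and $k_\theta(x,y)=x_\theta y_\theta$, and let $\bbQ$ be uniform. Put $a^2=\log(1+J/4)/n$. Either $\bbP=\bbQ$, or $\mathrm d\bbP=(1+ax_\theta)\,\mathrm d\bbQ$ for a uniformly random $\theta$. The target is $0$ or $a$. The divergence of the mixture from the null law is $((1+a^2)^n-1)/J\le1/4$.

(b) Let $\Omega=\{0,1\}$ and $k(x,y)=xy$, so that $W_\lambda=|\bbP(1)-\bbQ(1)|/\sqrt{\bbQ(1)+\lambda}$. Take $\bbP(1)=\lambda+w\sqrt{2\lambda}\le1$. Let $\bbQ(1)$ be $\lambda$ or $\lambda(1+\varepsilon)$, where $\varepsilon=\frac14\sqrt{\kappa/n}$. In the first case $W_\lambda=w$. In the second, $W_\lambda\le w(1+\varepsilon/2)^{-1/2}\le w(1-\varepsilon/5)$. The divergence between the two laws of the data is $(1+\lambda\varepsilon^2/(1-\lambda))^n-1\le e^{1/12}-1<1/4$. \hfill$\square$

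\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Let $\ell=\mathrm d\bbP/\mathrm d\bbQ$ and $\ell_\theta=\E_\bbQ[\ell\mid g_\theta]$. Then $\chi^2_\theta=\E_\bbQ(\ell_\theta-1)^2$ and $\TV_\theta=\E_\bbQ|\ell_\theta-1|$. Every element of the RKHS of $k_\theta$ is a function of $g_\theta$. The Cauchy--Schwarz and Jensen inequalities therefore give $W_\lambda^2(\theta)\le\chi^2_\theta\le\chi^2$. The first two claims follow from \eqref{eq:sq} and the definition of $\what\theta$. The third follows from
\[
0\le\TV-\TV_\theta\le\E_\bbQ|\ell-\ell_\theta|\le\bigl(\E_\bbQ(\ell-\ell_\theta)^2\bigr)^{1/2}=(\chi^2-\chi^2_\theta)^{1/2}.
\]
Under the additional assumptions, $g_\theta$ is a homeomorphism onto a compact subset of $\bbR^d$. The RKHS of $k_\theta$ is then dense in $C(\Omega)$ \cite[Proposition~1]{WTC}, and hence in $L^2(\bbQ)$. The variational formula for $W_\lambda$ shows that $W_\lambda^2(\theta)\uparrow\chi^2$ as $\lambda\downarrow0$. \hfill$\square$

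\end{document}
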